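# Log quantile density transformations in several dimensions: minimax rates and the optimality of transport quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples of univariate densities are often analyzed by applying functional data methods to their log quantile densities. In dimension $d$, each notion of multivariate quantile gives such a transformation. We determine how accurately the mean and covariance of the transformed process can be estimated from $m$ observations on each of $n$ random densities on $[0,1]^d$. The densities are bounded away from zero and are $\beta$-Hölder after reflection at the boundary, with $\beta\ge1$. Up to powers of $\log(nm)$ in the last term only, the minimax rate is
$$n^{-1/2}+(nm)^{-\beta/(2\beta+d)}+m^{-\beta\gamma},$$
where $\gamma=\beta/(2\beta+d-1)$ for Rosenblatt quantiles and $\gamma=\min\{1/2,(\beta+1)/(2\beta+d)\}$ for optimal transport quantiles. The upper bound extends to modes of variation with separated eigenvalues. We also show that, with the same logarithmic proviso, no notion of quantile that depends continuously on the density has a smaller order of worst-case pointwise risk for its mean than optimal transport. For $d\ge3$, transport quantiles permit root-$n$ estimation exactly when $m$ is at least of order $n^{d/(2\beta)}$.

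*Key words:* Minimax rate, modes of variation, Monge–Ampère equation, multivariate quantiles, Rosenblatt transformation, samples of density functions.

## 1. Introduction

In many studies the unit of observation is a joint distribution, such as that of systolic and diastolic blood pressure for a patient, or of daily extreme temperatures at a weather station. Densities do not form a linear space, so functional principal component analysis (FPCA) is poorly suited to them. For univariate densities, Petersen and Müller [19] proposed to apply FPCA to the log quantile density $-\log f(Q(t))$ and to map the results back. Comparing densities at equal quantile levels aligns them, which is why this method describes horizontal variation well.

Two questions arise from that work. The first concerns dimension. Its authors saw no evident multivariate version of their transformation. They suggested using the conditional densities of the Rosenblatt transformation [21], and expected the rates to deteriorate with the dimension. Quantiles defined by optimal transport [6, 12] have since become an alternative, and many others are conceivable. Which should be used?

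The second question concerns sampling. Each of the $n$ densities is seen only through $m$ draws. In [19] the densities are estimated separately and then transformed. This gives the rate $n^{-1/2}+m^{-1/3}$ for densities with one bounded derivative, which was regarded there as unimprovable. For smoothness $\beta$ in dimension $d$, the corresponding bound is $n^{-1/2}+m^{-\beta/(2\beta+d)}$. What is the true rate?

We answer both questions for densities on the cube that are bounded below and $\beta$-Hölder after reflection, $\beta\ge1$. For Rosenblatt and transport quantiles, the minimax rate for the mean and covariance has three terms (Theorems 1 and 2). Two of them have the form known for ordinary functional data [4]. The third is $m^{-\beta\gamma}$, up to logarithms, and is the cost of alignment. The quantile map of a subject can be located only to within about $m^{-\gamma}$, and finer features of the population mean are lost. For $d\ge2$ this cost is polynomially larger for Rosenblatt quantiles than for transport quantiles.

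Theorem 3 then treats all notions of quantile at once. It assumes only that a quantile moves continuously when one density is mixed into another. It shows that the transport rate is, up to a logarithm in the third term, a lower bound for the worst-case pointwise risk of the mean. This is a statistical reason to prefer transport quantiles.

The closest earlier work is by Bourarach, Heck and Patilea [3]. They obtain sharp rates in $n$ and $m$ for the mean and covariance of univariate quantile functions, answering a question from [1]. Their estimators use order statistics, and their lower bounds use moment matching, as ours do. In several dimensions, Gachon, Bigot and Cazelles [10] give upper bounds for plug-in covariance estimators of transport embeddings, with a lower bound that matches under dense sampling. Minimax estimation of a single transport map is studied in [13, 17]. Log-ratio methods, which do not align the densities, have been developed for multivariate densities [9] and for sparse samples [22].

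Our estimator corrects a pilot by unbiased estimates of Taylor terms, as in the theory of smooth functionals [15, 18]. The idea of discarding products of high frequencies appears in [14, 20]. Here the functional is a point value composed with the solution of a nonlinear equation. We control its whole expansion by extending it to complex densities.

Section 2 introduces the model and the quantiles, Section 3 the transformation, and Section 4 the estimator. The main results are in Section 5 and are illustrated in Section 6. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Density modeling

Let $\mathcal T=[0,1]^d$, and let $\mathcal G$ be the set of densities on $\mathcal T$ that are bounded away from zero and infinity. A scalar function on $\mathcal T$ is identified with its extension to $\mathbb R^d$ that is even and 2-periodic in each coordinate. Hölder norms $\|\cdot\|_{C^s}$ refer to this extension, with $\|1\|_{C^s}=1$. For integer $s$, they require the derivatives of order $s-1$ to be Lipschitz. Fix $\beta\ge1$ and $M>1$.

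**(A1)** The densities $f_1,\dots,f_n$ are i.i.d. from an arbitrary law $\mathfrak F$ on
$$\mathcal F=\{f\in\mathcal G:\ \|f\|_{C^\beta}\le M,\ f\ge1/M\}.$$
Given the densities, we observe independent $W_{il}\sim f_i$, $l=1,\dots,m$.

For $\beta=1$ the reflection imposes no condition, and (A1) covers the model of [19]. For $\beta>1$ it requires odd normal derivatives of order less than $\beta$ to vanish on the boundary. Throughout, $n\ge1$ and $m\ge2$. Positive constants $c,C$ depend only on $d,\beta,M$ unless stated otherwise.

### 2.2. Quantiles in several dimensions

A *quantile rule* assigns to each $f\in\mathcal F$ a measurable map $Q_f$ from a fixed reference probability space into $\mathcal T$, such that $Q_f$ has distribution $f$. The only regularity we ask of a general rule is the following.

**(Q1)** For all $f,g\in\mathcal F$ and almost every $t$, the path $\xi\mapsto Q_{(1-\xi)f+\xi g}(t)$ is continuous on $[0,1]$.

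Two rules are of particular interest. Both are defined on all of $\mathcal G$ and use the uniform distribution on $\mathcal T$ as reference. In both, $Q_f=T_f^{-1}$ almost everywhere, where $T_f$ pushes $f$ forward to the uniform distribution.

*The Rosenblatt rule.* Let $f_{[k]}$ be the marginal density of the first $k$ coordinates, with $f_{[0]}=1$. The $k$th component of $T_f$ is
$$T_{f,k}(x)=\frac{\int_0^{x_k}f_{[k]}(x_1,\dots,x_{k-1},y)\,dy}{f_{[k-1]}(x_1,\dots,x_{k-1})}.\tag{2.1}$$
This is the unique increasing triangular map with the required push-forward.

*The transport rule.* Here $T_f$ is the unique gradient of a convex function with the required push-forward [2].

For $d=1$ both rules give the usual quantile function. Their exponents are
$$\gamma_R=\frac{\beta}{2\beta+d-1},\qquad \gamma_T=\min\Big\{\frac12,\frac{\beta+1}{2\beta+d}\Big\}.$$
We write $\gamma$ for the exponent of the rule under discussion.

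## 3. Transformation approach

Given a quantile rule, define the quantile density and the log quantile density by
$$q_f=1/(f\circ Q_f),\qquad \psi(f)=\log q_f .$$
For the Rosenblatt rule, $\psi(f)$ is the sum of the univariate log quantile densities of the successive conditional distributions. For the transport rule, $f\mapsto q_f$ is the conjugation of measures considered by Sturm [23].

**Proposition 1.** *The Rosenblatt and transport rules satisfy (Q1) and have the following properties.*

(i) *The map $f\mapsto q_f$ is an involution of $\mathcal G$.*

(ii) *For $f\in\mathcal F$, the maps $T_f$ and $Q_f$ are $C$-Lipschitz, and $\|\psi(f)\|_{C^\beta}\le C$.*

(iii) *If $f\in\mathcal F$, $g\in\mathcal G$ and $1/M\le g\le M$, then $\|q_f-q_g\|_2\le C\|f-g\|_2$.*

For these two rules, any bounded function $Y$ can therefore be mapped back to a density by
$$\psi^{-1}(Y)=q_p,\qquad p=e^Y\Big/\int_{\mathcal T} e^Y .$$
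By (i), $\psi^{-1}(\psi(f))=f$. For $d=1$ this is the inverse used in [19].

Let $\nu$ and $H$ be the mean and covariance functions of $X=\psi(f)$, $f\sim\mathfrak F$. Let $\tau_1\ge\tau_2\ge\cdots$ and $\rho_1,\rho_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $H$. Following [19], the transformation modes of variation are
$$g_k(\cdot,\alpha)=\psi^{-1}(\nu+\alpha\sqrt{\tau_k}\,\rho_k).$$

## 4. Estimation from sampled densities

Fix the Rosenblatt or the transport rule. We first treat a single sample of size $m$ from $f\in\mathcal F$. The aim is to trade variance for bias, since variance is later reduced by averaging over subjects. Put
$$\ell=\log m,\quad J=\lfloor\log_2m\rfloor,\quad \sigma=m^{-1/2}\ell^3,\quad \delta=m^{-\beta/(2\beta+d)},\quad \varepsilon=m^{-\gamma}\ell^{2d+8}.$$
We assume $m\ge m_0(d,\beta,M)$. For smaller $m$, all estimators are set to zero.

*Smoothing.* Let $\kappa(y)$ be a real polynomial times $e^{-y\cdot y}$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. With $\kappa_\varepsilon=\varepsilon^{-d}\kappa(\cdot/\varepsilon)$, set
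$$F_t(f)=(\kappa_\varepsilon*\psi(f))(t)=-\int_{\mathbb R^d}\kappa_\varepsilon(t-T_f(x))\,f(x)\log f(x)\,dx .\tag{4.1}$$
Here $T_f$ is extended so as to commute with the reflections in the faces of $\mathcal T$. The functional to be estimated is $\Phi=F_t$ or $\Phi=F_sF_t$.

*Coordinates.* Take an orthonormal wavelet basis on $[0,1]$ of regularity greater than $\beta$ [7]. Arrange it so that level 0 consists of the constant function and level 1 of the other coarse functions. Let $e_\lambda$ be the $d$-fold tensor products, whose levels $\mathbf j=\mathbf j(\lambda)=(j_1,\dots,j_d)$ may differ between coordinates. For a suitable $C_1$ and all $f,g\in\mathcal F$,
$$|\langle f-g,e_\lambda\rangle|\le s_\lambda:=C_12^{-|\mathbf j|_1/2-\beta|\mathbf j|_\infty}.\tag{4.2}$$
Let $\Lambda=\{\lambda:1\le|\mathbf j|_\infty\le J\}$, and write $h_z=\sum_{\lambda\in\Lambda}z_\lambda e_\lambda$ for $z\in\mathbb C^\Lambda$.

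*Pilot.* Compute empirical coefficients $\hat c_\lambda$ from the first half of the sample. Choose $f_0$ in a fixed finite $m^{-1}$-net of $(\mathcal F,\|\cdot\|_\infty)$ to minimize
$$\max\{|\langle f_0,e_\lambda\rangle-\hat c_\lambda|:\ |\mathbf j|_1\le J\}.$$

*Expansion.* By Lemma 2 in the Appendix, there is a convergent expansion
$$\Phi(f_0+h_z)=\Phi(f_0)+\sum_{\lambda\in\Lambda}D_\lambda z_\lambda+G(z),$$
where $G$ contains the terms of degree at least two. Give $z_\lambda$ the weight
$$p_\lambda=\min\{p\in\{1,2,\dots\}:\ s_\lambda2^{(\beta+d/2)p}\ge\sigma\},$$
and give a monomial the sum of the weights of its factors. For an integer $0\le N\le J/2$, let $G_N$ consist of the terms of $G$ of weight at most $N$. Let $G_{N,r}$ be its homogeneous part of degree $r$, and $\widetilde G_{N,r}$ the associated symmetric $r$-linear form.

*Correction.* Split the second half of the sample into $J$ groups of nearly equal size. Let $Z^{(k)}_\lambda$ be the average of $e_\lambda$ over group $k$, minus $\langle f_0,e_\lambda\rangle$. Define $\bar Z_\lambda$ in the same way from the entire second half. With $J_1=N+\lfloor J/(2\beta+d)\rfloor\le J$, set
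$$\widehat\Phi=\Phi(f_0)+\sum_{1\le|\mathbf j|_\infty\le J_1}D_\lambda\bar Z_\lambda+\sum_{r=2}^N\widetilde G_{N,r}(Z^{(1)},\dots,Z^{(r)}).\tag{4.3}$$

**Proposition 2.** *For either rule and $m\ge m_0$, uniformly in $f\in\mathcal F$, $s,t\in\mathcal T$ and $0\le N\le J/2$,*
$$|E\widehat\Phi-\Phi(f)|\le C\delta2^{-\beta N},\qquad E\{\widehat\Phi-\Phi(f)\}^2\le C\delta^22^{dN}.$$

For $n$ subjects, take
$$N=\big\lfloor\min\{(2\beta+d)^{-1}\log_2n,\ J/2\}\big\rfloor.$$
Let $\hat\nu(t)$ be the average over subjects of (4.3) for $\Phi=F_t$, truncated to $[-\log M,\log M]$. Let $\widehat H(s,t)$ be the average of (4.3) for $\Phi=F_sF_t$, minus $\hat\nu(s)\hat\nu(t)$.

## 5. Theoretical results

For $x>0$, write
$$r_{n,m}(x)=n^{-1/2}+(nm)^{-\beta/(2\beta+d)}+x^\beta .$$

**Theorem 1.** *Assume (A1). For the Rosenblatt and transport rules, all $\mathfrak F$ and all $s,t\in\mathcal T$,*
$$E\{\hat\nu(t)-\nu(t)\}^2+E\{\widehat H(s,t)-H(s,t)\}^2\le C\,r_{n,m}^2\big(m^{-\gamma}(\log m)^{2d+8}\big).$$

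Integration gives the same bound in $L^2$. The next result shows that none of the three terms can be removed.

**Theorem 2.** *Assume (A1). For the Rosenblatt and transport rules, and for each of the targets $\theta=\nu$, $\theta=H$ and $\theta=\psi^{-1}(\nu)$,*
$$\inf_{\hat\theta}\sup_{\mathfrak F}E\|\hat\theta-\theta\|_2^2\ge c\,r_{n,m}^2\big(m^{-\gamma}/\log(nm)\big).$$

Since $\gamma_T>\gamma_R$ for $d\ge2$, the choice of quantile affects the rate, and one may ask whether a third rule does better still. Different rules have different means $\nu$. Their risks are nevertheless on a common scale, because under every rule the values of $\psi(f)$ are distributed as $-\log f(W)$ with $W\sim f$.

**Theorem 3.** *Assume (A1), and consider any quantile rule satisfying (Q1), on any reference probability space. For each $n$ and $m$, there is a set of points $t$ of positive probability at which*
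$$\inf_{\hat\theta}\sup_{\mathfrak F}E\{\hat\theta-\nu(t)\}^2\ge c\,r_{n,m}^2\big(m^{-\gamma_T}/\log(nm)\big).$$
*The constant does not depend on the rule, and the supremum may be restricted to finitely supported $\mathfrak F$.*

By Theorem 1, the transport rule attains this bound at every $t$, apart from the logarithms in the third term.

To estimate the modes, let $(\hat\tau_k,\hat\rho_k)$ be the leading eigenpairs of the symmetric kernel $\widehat H$, with $\langle\hat\rho_k,\rho_k\rangle\ge0$. If there are fewer than $k$ positive eigenvalues, set $\hat\tau_k=0$ and $\hat\rho_k=0$. For $|\alpha|\le\alpha_0$, truncate $\hat\nu+\alpha\sqrt{\hat\tau_k}\hat\rho_k$ at $\pm(1+\alpha_0)\log M$ and apply $\psi^{-1}$. Call the result $\hat g_k(\cdot,\alpha)$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\tau_k-\tau_{k+1}\ge\delta_0>0$ for $k\le K$. Then*
$$E\max_{k\le K}\sup_{|\alpha|\le\alpha_0}\|\hat g_k(\cdot,\alpha)-g_k(\cdot,\alpha)\|_2^2\le C\,r_{n,m}^2\big(m^{-\gamma}(\log m)^{2d+8}\big),$$
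*where $C$ may also depend on $\alpha_0$ and $\delta_0$.*

The common center of the modes is $\psi^{-1}(\nu)$, to which Theorem 2 applies.

**Corollary 2.** *Assume (A1), let $d\ge3$, and use the transport rule. For $m=m(n)$, the minimax root mean squared $L^2$ error for $\nu$, or for $H$, is $O(n^{-1/2})$ if and only if $\liminf_n m\,n^{-d/(2\beta)}>0$.*

## 6. Illustration

Consider Lipschitz densities, $\beta=1$. Table 1 lists the term of the rate that does not decrease polynomially in $n$, and the order of $m$ at which the rate becomes $n^{-1/2}$. Logarithms are ignored. The first row is the upper bound obtained by estimating each density and applying Proposition 1(iii). The other rows are minimax rates.

**Table 1.** *Lipschitz densities in dimension $d\ge2$.*

| Method | Term in $m$ alone | Root-$n$ threshold | $d=2$ | $d=3$ |
|---|---|---|---|---|
| Estimate, then transform | $m^{-1/(d+2)}$ | $n^{(d+2)/2}$ | $n^2$ | $n^{5/2}$ |
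| Rosenblatt rule | $m^{-1/(d+1)}$ | $n^{(d+1)/2}$ | $n^{3/2}$ | $n^2$ |
| Transport rule | $m^{-2/(d+2)}$ | $n^{d/2}$ | $n$ | $n^{3/2}$ |

For $d=1$ the rate is $n^{-1/2}+m^{-1/2}$ up to logarithms, so the term $m^{-1/3}$ in [19] can be improved. The transport rule has this same rate for $d=2$. Thus passing from univariate to bivariate densities costs at most logarithmic factors with transport quantiles, and a power of $m$ with Rosenblatt quantiles.

## 7. Discussion

Quantile alignment has a statistical cost, and the proof of Theorem 3 shows where it comes from. An undetectably small mass can be added to a small ball. Under any continuous rule, some quantiles must then move through the surrounding shell and pass over whatever fine structure the density has there. Transport quantiles move no farther than this argument requires, up to logarithms. Rosenblatt quantiles can be forced to carry mass along thin columns, and so move farther.

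Several matters remain open. The bounds on the alignment term differ by a power of $\log(nm)$, which is significant if $n$ is exponentially large in a power of $m$. Theorem 3 concerns pointwise risk, and we have not proved an $L^2$ version for arbitrary rules. For $\beta>1$ we use a boundary condition. Finally, the estimator requires $\beta$ and $M$ to be known. It serves to establish the rate, and we make no claim about its computational cost or its behavior in small samples.

## Appendix: Details on theoretical results

### A.1. Properties of the transformations

We use two published regularity results.

**(R1)** ([8]; for uniformity of the constant see [17].) Let $s>0$ be a noninteger. Let $f$ be 2-periodic with average one, $f\ge1/M$ and $\|f\|_{C^s}\le M$. There is a convex $u$, unique up to a constant, such that $u-|x|^2/2$ is periodic and $\det D^2u=f$. After normalization, $\|u-|x|^2/2\|_{C^{s+2}}\le C(d,s,M)$.

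**(R2)** (Interior Schauder estimate, [11, Chapter 5].) Let $0<\mu<1$. Let $B$ be a complex symmetric matrix field with $\operatorname{Re}B\ge cI$ and $\|B\|_{C^\mu}\le C$. If $\operatorname{div}(B\nabla v)=\operatorname{div}g$ weakly in the ball of radius $r\le1$ about $x$, then
$$|\nabla v(x)|\le C'\{r^{-d/2}\|\nabla v\|_2+r^\mu[g]_\mu\},$$
where the norm and the Hölder seminorm are taken on the ball. The complex equation is a strongly elliptic real system, so the cited theory applies.

In (R1), the determinant equation gives $cI\le D^2u\le CI$. If $f$ is even in each coordinate, so is $u$, by uniqueness. Then $\partial_ku$ increases in $x_k$, equals 0 at $x_k=0$ and equals 1 at $x_k=1$. Hence $\nabla u$ maps $\mathcal T$ onto itself and equals $T_f$.

**Proof of Proposition 1.** (i) For bounded $\phi$ we have $\int\phi(Q_f)q_f=\int\phi$. So $q_f\in\mathcal G$, and $Q_f$ pushes $q_f$ to the uniform distribution. The map $Q_f$ is again increasing triangular, respectively the gradient of a convex function. Uniqueness gives $T_{q_f}=Q_f$, and therefore $q_{q_f}=1/(q_f\circ T_f)=f$.

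(ii) For the Rosenblatt rule, (2.1) bounds $T_f-\mathrm{id}$ in $C^\beta$, and the diagonal derivatives of $T_f$ lie in $[M^{-2},M^2]$. For the transport rule, apply (R1) with a noninteger $s\in(\beta-1,\beta)$. In both cases $T_f$ is uniformly bi-Lipschitz and uniformly of class $C^\beta$. Since $\beta\ge1$, inversion and composition preserve bounds in $C^\beta$.

(iii) We first show that $\|T_f-T_g\|_2\le C\|f-g\|_2$. For the Rosenblatt rule this follows from
$$|T_{f,k}-T_{g,k}|\le C\int|f-g|\,dx_k\cdots dx_d .$$
For the transport rule, write $T_f=\nabla u$ and $T_g=\nabla v$, with convex conjugates $u^*$ and $v^*$. Both maps have the same image measure, so
$$\int\{u+u^*(T_g)-x\cdot T_g\}g+\int\{v+v^*(T_f)-x\cdot T_f\}f=\int(u-v)(g-f).$$
The second integrand is nonnegative. The first is at least $c|T_f-T_g|^2$, because $D^2u\le CI$. By Poincaré's inequality the right side is at most $C\|T_f-T_g\|_2\|f-g\|_2$, which proves the claim.

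It follows that
$$\|Q_f-Q_g\|_2^2=\int|Q_f(T_g)-Q_f(T_f)|^2g\le C\|f-g\|_2^2.$$
To conclude, use $|q_f-q_g|\le C|Q_f-Q_g|+C|f-g|\circ Q_g$.

Finally, (Q1) follows from $\|Q_f-Q_g\|_\infty\le C\|T_f-T_g\|_\infty$ and Lemma 1 below. $\square$

From now on $\mu=\beta/(4\beta+2d)$. Let $I_kh$ be the primitive of $h$ in the $k$th coordinate that vanishes at $x_k=0$. Let $\mathcal B$ be the set of complex functions $h$ with $\int_{\mathcal T}h=0$ and $\|h\|_{C^\mu}<c_0$, for a sufficiently small $c_0<1/(2M)$.

**Lemma 1.** *For $f_0\in\mathcal F$, the map $h\mapsto T_{f_0+h}-T_{f_0}$ extends from real $h$ to a holomorphic map from $\mathcal B$ into the bounded continuous functions. Let $\Delta(h)$ be the supremum norm of its value at $h$. For the Rosenblatt rule,*
$$\Delta(h)\le C\sup_{\mathcal T}|I_dh|.\tag{A.1}$$
*For the transport rule, if $g$ is a periodic vector field with $\operatorname{div}g=h$, and $0<r\le1/4$, then*
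$$\Delta(h)\le C\{\|g\|_\infty\log(1/r)+r^\mu\|g\|_{C^\mu}\}.\tag{A.2}$$
*For both rules, $\Delta(h)\le C\|h\|_\infty$.*

**Proof.** The numerators and denominators in (2.1) are affine in $h$. On $\mathcal T$ they change by at most $\sup_{\mathcal T}|I_dh|$, and the denominators stay away from zero. This proves the assertions for the Rosenblatt rule.

For the transport rule, write $T_{f_0}=\nabla u_0$. The cofactor matrix of a Hessian is divergence free. Hence
$$v\mapsto\det(D^2u_0+D^2v)-f_0$$
maps even periodic complex functions of mean zero in $C^{2+\mu}$ to such functions in $C^\mu$. It is a polynomial map with uniformly bounded coefficients. Its derivative at zero is
$$v\mapsto \operatorname{tr}(B_0D^2v)=\operatorname{div}(B_0\nabla v),\qquad B_0=\operatorname{cof}D^2u_0.$$
The energy estimate and the classical Schauder estimate bound $\|v\|_{C^{2+\mu}}$ by a constant times the $C^\mu$ norm of this expression. The same holds with $(1-s)I+sB_0$ in place of $B_0$. By the method of continuity, the derivative has a uniformly bounded inverse.

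The holomorphic inverse function theorem now gives a solution $v(h)$ on a ball $\mathcal B$ that does not depend on $f_0$, with $\|v(h)\|_{C^{2+\mu}}\le C\|h\|_{C^\mu}$. For real $h$, the function $u_0+v(h)$ is real and convex, so its gradient is $T_{f_0+h}$.

For $0\le s\le1$, the derivative $\dot v=\partial_sv(sh)$ solves
$$\operatorname{div}(B_s\nabla\dot v)=\operatorname{div}g,\qquad B_s=\operatorname{cof}D^2(u_0+v(sh)).$$
For small $c_0$, the matrix $B_s$ satisfies the conditions of (R2). Fix $x$. Divide the torus into the ball of radius $r$ about $x$, dyadic annuli about $x$, and the complement of a ball of radius between $1/4$ and $1/2$. There are $O(\log(1/r))$ pieces. Let $g_k$ be the restriction of $g$ to the $k$th piece, with $k=0$ for the ball. Let $v_k$ be the periodic Lax–Milgram solution with right side $\operatorname{div}g_k$. Then
$$\|\nabla v_k\|_2\le C(2^kr)^{d/2}\|g\|_\infty .$$
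For $k\ge1$, $g_k$ vanishes on the ball of radius $2^{k-1}r$, so (R2) gives $|\nabla v_k(x)|\le C\|g\|_\infty$. For $k=0$ it gives the same bound plus $Cr^\mu\|g\|_{C^\mu}$. Summing over $k$ and integrating over $s$ proves (A.2).

For the last assertion, take $r=1/4$ and let $g$ be the gradient of the periodic solution of Poisson's equation with right side $h$. Then $\|g\|_{C^\mu}\le C\|h\|_\infty$. $\square$

### A.2. Upper bounds

**Lemma 2.** *Let $f_0\in\mathcal F$, $\varepsilon\le1$, and $\Phi=F_t$ or $F_sF_t$. Then $h\mapsto\Phi(f_0+h)$ is holomorphic on $\mathcal B$, and*

(a) *$|\Phi(f_0+h)-\Phi(f_0)|\le C\|h\|_\infty$ for real $h\in\mathcal B$;*

(b) *$|\Phi(f_0+h)-\Phi(f_0)|\le C'(\|h\|_\infty+\varepsilon)$ for all $h\in\mathcal B$ with $\Delta(h)\le C_0\varepsilon$, where $C'$ also depends on $C_0$.*

**Proof.** It suffices to treat $F_t$, since $F_t(f_0)$ is bounded. Holomorphy follows from the integral in (4.1), Lemma 1 and the Gaussian decay of $\kappa$. Put $f=f_0+h$ and $X_0=\psi(f_0)$. Since $X_0$ is Lipschitz and $X_0\circ T_{f_0}=-\log f_0$, for all real $x$ and $t$,
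$$|\log f(x)+X_0(t)|\le C\{\|h\|_\infty+|t-T_{f_0}(x)|\}.\tag{A.3}$$
For real $h$, take $t=T_f(x)$. This gives $\|\psi(f)-X_0\|_\infty\le C\|h\|_\infty$, and (a) follows.

The identity $\int\kappa_\varepsilon(t-T_f)f=1$ holds for real $h$. By analytic continuation it holds on $\mathcal B$. Hence
$$F_t(f)-X_0(t)=-\int\kappa_\varepsilon(t-T_f)\,f\,\{\log f+X_0(t)\}\,dx .$$
If $\Delta(h)\le C_0\varepsilon$, then
$$|\kappa_\varepsilon(t-T_f)|\le C'\varepsilon^{-d}\exp\{-|t-T_{f_0}|^2/(2\varepsilon^2)\}.$$
Use (A.3) and $|f|\le2f_0$, and substitute $y=T_{f_0}(x)$. We get $|F_t(f)-X_0(t)|\le C'(\|h\|_\infty+\varepsilon)$. This also holds for $h=0$, and (b) follows. $\square$

**Lemma 3.** *Let $P$ be a real homogeneous polynomial of degree $r$, with symmetric form $\widetilde P$. Let $Z^{(1)},\dots,Z^{(r)}$ be independent real random vectors with mean $z^*$ and covariance at most $\sigma^2I$. Then*
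$$E\widetilde P(Z^{(1)},\dots,Z^{(r)})^2\le\sup\{|P(z)|^2:\ z\text{ complex},\ \|z-z^*\|_\infty\le\sigma\}.$$

**Proof.** Let $S_k$ be the sum of the squared entries of the $k$-tensor $\widetilde P(\cdot,\dots,\cdot,z^*,\dots,z^*)$. Expanding each $Z^{(i)}$ about its mean gives orthogonal terms. So the left side is at most $\sum_k\binom rk\sigma^{2k}S_k$.

Let $U$ have independent coordinates, uniform on the unit circle. Monomials in $U$ are orthonormal. The sum of the squared coefficients of a homogeneous polynomial is at least the sum of the squared entries of its symmetric tensor. Therefore
$$E|P(z^*+\sigma U)|^2\ge\sum_k\binom rk^2\sigma^{2k}S_k,$$
which proves the lemma. $\square$

We also need standard wavelet bounds. They follow from localization and vanishing moments, applied in each coordinate. If $P_j$ is the projection onto the levels $|\mathbf j|_\infty\le j$, then
$$\|u-P_ju\|_\infty\le C2^{-\beta j}\|u\|_{C^\beta},\qquad \sum_{|\mathbf j|_\infty\le j}e_\lambda^2\le C2^{dj}.\tag{A.4}$$
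If $h_{\mathbf j}$ is a combination of the $e_\lambda$ of level $\mathbf j$ with coefficients bounded by $2^{-|\mathbf j|_1/2}$, then
$$\|h_{\mathbf j}\|_\infty\le C,\qquad\|h_{\mathbf j}\|_{C^\mu}\le C2^{\mu|\mathbf j|_\infty},\qquad\sup_{\mathcal T}|I_kh_{\mathbf j}|\le C2^{-j_k}.\tag{A.5}$$
If in addition $j_k=|\mathbf j|_\infty\ge1$, then $I_kh_{\mathbf j}$ is periodic and $C$-Lipschitz.

**Proof of Proposition 2.**

*Step 1: a bound for $G$.* Let $\mathbb D$ be the polydisc
$$|z_\lambda|\le R_\lambda:=2^{\beta+d/2}\sigma2^{-dp_\lambda/2},\qquad\lambda\in\Lambda.$$
We show that, for every $f_0\in\mathcal F$,
$$\sup_{\mathbb D}|G|\le C\delta.\tag{A.6}$$

Let $\omega_0=2\beta/(2\beta+d)$. The definition of $p_\lambda$ gives $R_\lambda\le C\sigma\min\{1,(s_\lambda/\sigma)^{1-\omega_0}\}$. Thus, for every $\omega\in[\omega_0,1]$,
$$a_{\mathbf j}:=2^{|\mathbf j|_1/2}R_\lambda\le C\sigma^\omega\,2^{\omega|\mathbf j|_1/2-\beta(1-\omega)|\mathbf j|_\infty}.$$
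Take $\omega=\omega_0$, $2\gamma_T$ and $2\gamma_R$ in turn, and use $|\mathbf j|_1\le(d-1)|\mathbf j|_\infty+j_d$. This yields
$$a_{\mathbf j}\le C\sigma^{\omega_0},\qquad2^{-|\mathbf j|_\infty}a_{\mathbf j}\le C\sigma^{2\gamma_T},\qquad2^{-j_d}a_{\mathbf j}\le C\sigma^{2\gamma_R}.\tag{A.7}$$

Put $A=\ell^{d+4}$, so that $\varepsilon=A^2m^{-\gamma}\le A^2\delta$, and let $z\in A\mathbb D$. There are $O(\ell^d)$ levels. By (A.5) and (A.7),
$$\|h_z\|_\infty\le CA^2\delta,\qquad\|h_z\|_{C^\mu}\le CA^2\delta m^\mu=CA^2m^{-\mu}.$$
So $h_z\in\mathcal B$ for $m\ge m_0$.

For the Rosenblatt rule, (A.1), (A.5) and (A.7) give $\Delta(h_z)\le CA\ell^d\sigma^{2\gamma}\le C\varepsilon$. For the transport rule, integrate each level of $h_z$ in a coordinate $k$ with $j_k=|\mathbf j|_\infty$, and place the primitive in the $k$th component. The sum is a periodic field $g$ with
$$\operatorname{div}g=h_z,\qquad\|g\|_\infty\le CA\ell^d\sigma^{2\gamma},\qquad\|g\|_{C^\mu}\le C.$$
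Then (A.2) with $r=m^{-1/\mu}$ again gives $\Delta(h_z)\le C\varepsilon$.

For $z\in\mathbb D$, Lemma 2(b) now bounds $\zeta\mapsto\Phi(f_0+\zeta h_z)-\Phi(f_0)$ by $CA^2\delta$ on $|\zeta|\le A$. Its $r$th Taylor coefficient is therefore at most $CA^{2-r}\delta$ in modulus. Summing over $r\ge2$ proves (A.6).

*Step 2: the pilot.* Let $z^*_\lambda=\langle f-f_0,e_\lambda\rangle$, and let $\mathcal E$ be the event $\|z^*\|_\infty\le\sigma$. If $|\mathbf j|_1>J$, then $|z^*_\lambda|\le s_\lambda\le\sigma$. Otherwise $|e_\lambda|\le C\sqrt m$ and $\int e_\lambda^2f\le M$, so Bernstein's inequality gives
$$P(|\hat c_\lambda-\langle f,e_\lambda\rangle|>\sigma/3)\le2e^{-c\ell^3}.$$
A union bound and the definition of $f_0$ yield $P(\mathcal E^c)\le Ce^{-c\ell^3}$. In Steps 3 and 4 we condition on $f_0$.

*Step 3: the linear part.* We have $f_0+h_{z^*}-f=-(I-P_J)(f-f_0)$. By (4.2) and (A.5), this function belongs to $\mathcal B$. Lemma 2(a), centered at $f$, and (A.4) give
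$$|\Phi(f_0+h_{z^*})-\Phi(f)|\le Cm^{-\beta}\le C\delta2^{-\beta N}.$$

Lemma 2(a) also gives $|\sum D_\lambda z_\lambda|\le C\|h_z\|_\infty$ for real $z$. By (A.4), the linear terms omitted from (4.3) contribute at most $C2^{-\beta J_1}\le C\delta2^{-\beta N}$ at $z^*$.

Next take $z_\lambda=D_\lambda$ for $|\mathbf j|_\infty\le J_1$, and $z_\lambda=0$ otherwise. The Cauchy–Schwarz inequality and (A.4) show that $\sum_{|\mathbf j|_\infty\le J_1}D_\lambda^2\le C2^{dJ_1}$. The covariance of $\bar Z$ is at most $(C/m)I$. So the linear part of (4.3) has variance at most $C2^{dJ_1}/m\le C\delta^22^{dN}$.

*Step 4: the nonlinear part.* For fixed $z$, consider
$$\varphi_z(\zeta)=G\big((\zeta^{p_\lambda}z_\lambda)_{\lambda\in\Lambda}\big).$$
The sum of its Taylor coefficients of orders $0,\dots,N$ is $G_N(z)$. We apply Cauchy's estimates on two circles.

On $\mathcal E$ we have $2^{\beta p_\lambda}|z^*_\lambda|\le R_\lambda$. For $p_\lambda=1$ this follows from $|z^*_\lambda|\le\sigma$. For $p_\lambda\ge2$ it follows from $|z^*_\lambda|\le s_\lambda$ and the minimality of $p_\lambda$. Thus $|\varphi_{z^*}|\le C\delta$ on $|\zeta|\le2^\beta$, and
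$$|G(z^*)-G_N(z^*)|\le C\delta2^{-\beta N}.$$
The last sum in (4.3) has conditional mean $G_N(z^*)$, so this bounds its bias.

Now let $\|z\|_\infty\le2^{3/2}\sigma$. Since $\beta+d/2\ge3/2$, (A.6) gives $|\varphi_z|\le C\delta$ on $|\zeta|\le2^{-d/2}$. Hence $|G_N(z)|\le C\delta2^{dN/2}$. Each homogeneous part obeys the same bound on this polydisc, so for all $z$,
$$|G_{N,r}(z)|\le C\delta2^{dN/2}\Big(\frac{\|z\|_\infty}{2^{3/2}\sigma}\Big)^r.\tag{A.8}$$
Each $Z^{(k)}$ has covariance at most $(CJ/m)I\le\sigma^2I$. On $\mathcal E$, Lemma 3 and (A.8) bound the root mean square of the $r$th term in (4.3) by $C\delta2^{dN/2}2^{-r/2}$. These bounds are summable in $r$. Together with Step 3, this proves both assertions conditionally on any pilot in $\mathcal E$.

*Step 5: the event $\mathcal E^c$.* We always have $\|z^*\|_\infty\le C_1$ and $r\le J$. Lemma 3, (A.8) and Step 3 then bound the conditional second moment of $\widehat\Phi$ by $e^{C\ell^2}$. Since $P(\mathcal E^c)\le Ce^{-c\ell^3}$, this event contributes less than any power of $1/m$. $\square$

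**Proof of Theorem 1.** For $m<m_0$ the claim is trivial. Otherwise, Proposition 1(ii) and the moment conditions on $\kappa$ give $|F_t(f)-\psi(f)(t)|\le C\varepsilon^\beta$. The same bound holds for products.

By Proposition 2, each of the two averages over subjects has bias at most $C(\varepsilon^\beta+\delta2^{-\beta N})$ and variance at most $C(1+\delta^22^{dN})/n$. The choice of $N$ gives
$$\delta2^{-\beta N}\le C\{(nm)^{-\beta/(2\beta+d)}+m^{-\beta/2}\},\qquad\delta^22^{dN}/n\le(nm)^{-2\beta/(2\beta+d)}.$$
Also $m^{-1/2}\le\varepsilon$. Truncation does not increase the error of $\hat\nu$. Since $\hat\nu$ and $\nu$ are bounded, the error of $\hat\nu(s)\hat\nu(t)$ is of the same order. $\square$

**Proof of Corollary 1.** Let $\eta_k=\langle X-\nu,\rho_k\rangle$. Then $\sqrt{\tau_k}\rho_k=E(X\eta_k)/\sqrt{\tau_k}$ and $E|\eta_k|\le\sqrt{\tau_k}$. So $Y=\nu+\alpha\sqrt{\tau_k}\rho_k$ satisfies $\|Y\|_{C^\beta}\le C$ and $\|Y\|_\infty\le(1+\alpha_0)\log M$.

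By the Weyl and Davis–Kahan inequalities, the truncated estimate of $Y$ has $L^2$ error at most $C(\|\hat\nu-\nu\|_2+\|\widehat H-H\|_2)$, uniformly in $k\le K$ and $|\alpha|\le\alpha_0$. Apply Proposition 1(iii), with a larger $M$, to the normalized exponentials, and then apply Theorem 1. $\square$

### A.3. Lower bounds

We use Le Cam's two-point bound and Assouad's lemma [24]. The next lemma is a form of the moment matching method of [5, 16].

**Lemma 4.** *Let $f_\xi$ be a polynomial in $\xi$ with bounded functions as coefficients, and a density for $\xi\in[0,a]$. Suppose that $\operatorname{Re}f_\xi\ge1/2$ and $\int(\operatorname{Im}f_\xi)^2\le1/m$ for all complex $|\xi|\le2a$. If probability measures $\pi_+$ and $\pi_-$ on $[0,a]$ have the same moments of orders less than $L$, then*
$$\Big\|\int f_\xi^{\otimes m}\,d(\pi_+-\pi_-)(\xi)\Big\|_1\le4e\,2^{-L}.$$

**Proof.** The identity $\int f_\xi=1$ extends to complex $\xi$, and $|f_\xi|\le\operatorname{Re}f_\xi+(\operatorname{Im}f_\xi)^2$. Hence $\|f_\xi^{\otimes m}\|_1\le(1+1/m)^m\le e$ for $|\xi|\le2a$. By Cauchy's estimate, the coefficient of $\xi^k$ has $L^1$ norm at most $e(2a)^{-k}$. Only the terms with $k\ge L$ survive integration, and each contributes at most $2e\,2^{-k}$. $\square$

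In the following proofs, $\eta$ is a sufficiently small constant depending on $d,\beta,M$.

**Proof of Theorem 2.** For $d=1$ the rules coincide, and we use the Rosenblatt construction. For smooth $w$ with support in the interior of $\mathcal T$, put
$$S_w=\mathrm{id}+\nabla w\quad\text{(transport)},\qquad S_w=\mathrm{id}+(0,\dots,0,\partial_dw)\quad\text{(Rosenblatt)},$$
and $f_w=\det DS_w$. Call $w$ admissible if $\|w\|_{C^{\beta+2}}\le C\eta$, respectively $\|\partial_d^2w\|_{C^\beta}\le C\eta$. For real admissible $w$, we have $f_w\in\mathcal F$ and $T_{f_w}=S_w$.

If $w$ is a sum of terms supported inside disjoint boxes, then $S_w$ maps each box onto itself. On each box, $\psi(f_w)$ depends only on the corresponding term, and it vanishes outside the boxes. We first treat $\nu$, using boxes in $U=\{x\in\mathcal T:x_d\ge1/2\}$.

*The first term.* Fix an admissible $w$ with $f_w\not\equiv1$. Let $\mathfrak F$ put mass $p$ on $f_w$ and the rest on the uniform density. Then $\nu=p\,\psi(f_w)$. Comparing $p=1/2$ with $p=1/2+cn^{-1/2}$ gives the lower bound $c/n$, even if the densities are observed.

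*The second term.* Divide $U$ into cubes with centers $x^c$ and half side $b\asymp(nm)^{-1/(2\beta+d)}$. Take a smooth $\phi$ supported in $(-1,1)^d$ that equals $y_d^2/2$ near the origin. Let $\mathfrak F$ be the point mass at $f_w$, where
$$w=\eta b^{\beta+2}\sum_c\omega_c\,\phi\{(x-x^c)/b\},\qquad\omega_c\in\{0,1\}.$$
Changing one $\omega_c$ changes $\nu$ on that cube only, by a function whose squared norm is of order $\eta^2b^{2\beta+d}$. The Kullback–Leibler divergence between the two data distributions is at most $Cnm\eta^2b^{2\beta+d}\le C\eta^2$. Assouad's lemma gives the lower bound $cb^{2\beta}$.

*The third term.* Divide $U$ into boxes with half side $b$ in the first $d-1$ coordinates and $b'\ge b$ in the last, where
$$b=b'\asymp m^{-1/(2\beta+d)}\ \ \text{(transport)},\qquad b\asymp m^{-1/(2\beta+d-1)},\ \ b'=\tfrac14\ \ \text{(Rosenblatt)}.$$
In both cases $b^{2\beta+d-1}b'\asymp1/m$, and $a:=\eta b'b^\beta\asymp\eta m^{-\gamma}$. For an integer $L\ge1$, put $K=\pi L/a$, so that $K\ge1/b$.

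Let $\chi$ be smooth, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. Let $\chi_c$ and $\chi^0_c$ be the copies of $\chi$ and $\chi(2\,\cdot)$ rescaled to box $c$. Define
$$w=\sum_c\big\{\xi_c\,(x_d-x^c_d)\,\chi_c(x)+\eta K^{-\beta-2}\chi_c^0(x)\cos Kx_d\big\}.$$
Differentiation shows that $w$ is admissible whenever all $|\xi_c|\le2a$.

Let $\pi_+$ and $\pi_-$ put mass $2^{1-L}\binom Ll$ at $al/L$, for even and odd $l\in\{0,\dots,L\}$ respectively. Their moments of orders less than $L$ agree. Let $\mathfrak F_\pm$ be the law of $f_w$ when the $\xi_c$ are i.i.d. from $\pi_\pm$.

Suppose one $\xi_c$ is complex, with $|\xi_c|\le2a$, and the others are real. Then $\operatorname{Im}f_w$ is supported in box $c$ and bounded by $C\eta b^\beta$, so Lemma 4 applies. Change the law of the $\xi_c$ one box at a time. There are at most $Cm$ boxes and $n$ subjects, so the two data distributions are within $Cnm2^{-L}$ in total variation. This is at most $1/2$ for some $L\asymp\log(nm)$.

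It remains to separate the means. Let $t$ lie in the core of box $c$, meaning the concentric box scaled by $1/8$. The map $S_w$ moves points by at most $Ca$, and only in the last coordinate for the Rosenblatt rule. For small $\eta$, it follows that $\chi_c=\chi_c^0=1$ near $x=S_w^{-1}(t)$. There,
$$f_w(x)=1-\eta K^{-\beta}\cos Kx_d,\qquad t_d=x_d+\xi_c-\eta K^{-\beta-1}\sin Kx_d .$$
Since $K\xi_c=\pi l$,
$$\psi(f_w)(t)=\eta K^{-\beta}\{(-1)^l\cos Kt_d+O(\eta)\}.$$
The cores fill a fixed fraction of $U$, and $Kb'\ge\pi/\eta$. Hence $\|\nu_+-\nu_-\|_2\ge cK^{-\beta}$. As $K\asymp m^\gamma\log(nm)$, Le Cam's bound gives the third term.

*The covariance.* Fix an admissible $w^\circ$ supported outside $U$, with $X^\circ=\psi(f_{w^\circ})\ne0$. For any $\mathfrak F$ used above, let $\mathfrak F'$ be the equal mixture of $\mathfrak F$ and the point mass at $f_{w^\circ}$. Data from $\mathfrak F'$ can be simulated from data from $\mathfrak F$. For $s\notin U$ and $t\in U$, the product $X(s)X(t)$ vanishes under $\mathfrak F'$, so
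$$H'(s,t)=-\tfrac14X^\circ(s)\,\nu(t).$$
Integrating an estimator of $H'$ against $-4X^\circ(s)/\|X^\circ\|_2^2$ gives an estimator of $\nu$ on $U$ with at most a constant multiple of its error. The lower bound therefore passes to $H$.

*The center.* Let $\nu$ and $\nu'$ belong to one of the finite families above. By Proposition 1(ii), their images under $\psi^{-1}$ lie in $\mathcal F$ for a larger $M$. Parts (i) and (iii) give
$$\|\nu-\nu'-c'\|_2\le C\|\psi^{-1}(\nu)-\psi^{-1}(\nu')\|_2$$
for some real number $c'$. Both means vanish outside $U$, so $c'$ can be dropped at the cost of a larger $C$. Projecting an estimator of $\psi^{-1}(\nu)$ onto the finite family now transfers the lower bound. $\square$

**Proof of Theorem 3.** It suffices to prove the bound for each of the three terms separately, and then to use the largest. Under every rule, $\psi(1)=0$.

*The first two terms.* Take a fixed smooth $f\in\mathcal F$ with $|\log f|\ge c$ on a ball. Then $|\psi(f)(t)|\ge c$ on a set of $t$ of positive probability. Laws supported on $\{1,f\}$ give the bound $c/n$ at these $t$, as before.

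Next let $f$ be $1$ plus a smooth bump of integral zero, width $b=(nm)^{-1/(2\beta+d)}$ and height $\eta b^\beta$. Then $|\psi(f)(t)|\ge cb^\beta$ on a set of positive probability. The point masses at $f$ and at $1$ give data distributions with divergence at most $C\eta^2$. Le Cam's bound gives the second term.

*The third term.* Let $b=m^{-1/(2\beta+d)}/10$ if $d\ge2$, and $b=1/10$ if $d=1$. Put $a=\eta m^{-\gamma_T}$. In both cases,
$$a\le C\eta b^{\beta+1},\qquad a^2b^{d-2}\le C\eta^2/m.\tag{A.9}$$
Let $r(x)=|x-x^\circ|$, where $x^\circ$ is the center of $\mathcal T$. Choose a smooth $\phi$ supported in $\{|y|<1\}\cup\{4<|y|<5\}$, with $\int\phi=0$ and $\int_{|y|<1}\phi=1$. Choose a smooth $\chi$ supported in $(1,4)$ and equal to one on $[2,3]$. For a small constant $c_1$ depending only on $d$ and an integer $L\ge1$, put $K=(L+2)\pi/(c_1a)$ and
$$f_\xi(x)=1+\frac\xi b\,\phi\Big(\frac{x-x^\circ}b\Big)+\eta K^{-\beta-1}\Big(\frac br\Big)^{d-1}\frac{d}{dr}\big\{\chi(r/b)\sin Kr\big\}.$$
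The last term integrates to zero in polar coordinates. By (A.9) and $K\ge1/b$, we have $f_\xi\in\mathcal F$ for $0\le\xi\le a$, and Lemma 4 applies. On the shell $2b\le r\le3b$,
$$f_\xi=1+\eta K^{-\beta}(b/r)^{d-1}\cos Kr\qquad\text{for every }\xi.\tag{A.10}$$

As $\xi$ increases from $0$ to $a$, the mass of $\{r\le2b\}$ increases by $ab^{d-1}$. The mass of $\{2b<r\le2b+c_1a\}$ under $f_0$ is at most $Cc_1ab^{d-1}$. For small $c_1$, therefore,
$$\int_{r\le2b}f_a>\int_{r\le2b+c_1a}f_0 .$$
Since $Q_{f_\xi}$ has distribution $f_\xi$, there is a set of $t$ of positive probability on which
$$r(Q_{f_0}(t))>2b+c_1a\qquad\text{and}\qquad r(Q_{f_a}(t))\le2b .$$
By (Q1), the path $\xi\mapsto Q_{f_\xi}(t)$ is continuous for almost every such $t$. Fix one of them.

The interval $(2b,2b+c_1a)$ contains $L+1$ consecutive multiples of $\pi/K$. The path first reaches these radii, in decreasing order, at times $\xi_0<\dots<\xi_L$. By (A.10), the numbers $\psi(f_{\xi_l})(t)$ alternate in sign and have modulus at least $cK^{-\beta}$.

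The divided difference weights $\prod_{k\ne l}(\xi_l-\xi_k)^{-1}$ also alternate in sign, and they annihilate polynomials of degree less than $L$. Normalize their positive and negative parts to obtain probability measures $\pi_\pm$. These have equal moments of orders less than $L$. One is supported on the $\xi_l$ with even $l$, and the other on those with odd $l$. The laws $\mathfrak F_\pm$ of $f_\xi$ under $\pi_\pm$ therefore satisfy
$$|\nu_+(t)-\nu_-(t)|\ge cK^{-\beta}.$$
By Lemma 4, the two data distributions are within $2en2^{-L}$ in total variation. This is at most $1/2$ for some $L\asymp\log(nm)$. Then $K\asymp m^{\gamma_T}\log(nm)$, and Le Cam's bound completes the proof. $\square$

**Proof of Corollary 2.** The second term of $r_{n,m}$ is $O(n^{-1/2})$ exactly under the stated condition. Necessity thus follows from Theorem 2. For $d\ge3$ we have $\gamma_T>1/d$, so the third term in Theorem 1 is $O(m^{-\beta/d})$. Under the same condition this is $O(n^{-1/2})$. $\square$

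## References

[1] Bigot, J., Gouet, R., Klein, T. and López, A. (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electron. J. Stat.* **12**.

[2] Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* **44**.

[3] Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes. arXiv:2612.35086.

[4] Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39**.

[5] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**.

[6] Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* **45**.

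[7] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1**.

[8] Cordero-Erausquelin, D. (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris Sér. I* **329**.

[9] Czolková, A., Hron, K. and Greven, S. (2026). Dimension reduction of multivariate densities in Bayes spaces. arXiv:2606.19011.

[10] Gachon, E., Bigot, J. and Cazelles, E. (2026). PCA of probability measures: Sparse and dense sampling regimes. Preprint.

[11] Giaquinta, M. and Martinazzi, L. (2012). *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed. Edizioni della Normale.

[12] Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: A measure transportation approach. *Ann. Statist.* **49**.

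[13] Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* **49**.

[14] Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24**.

[15] Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

[16] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**.

[17] Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* **52**.

[18] Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Math.* **1738**. Springer.

[19] Petersen, A. and Müller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Ann. Statist.* **44** 183–218.

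[20] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *IMS Collections* **2**.

[21] Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23**.

[22] Steyer, L. and Greven, S. (2023). Principal component analysis in Bayes spaces for sparsely sampled density functions. arXiv:2309.11352.

[23] Sturm, K.-T. (2011). Entropic measure on multidimensional spaces. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser.

[24] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
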